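\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ph}{\hat{p}_n}
\newcommand{\ML}[1]{\hat{\P}_{\mathrm{ML},#1}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{rem}[equation]{Remark}

\begin{document}

\begin{frontmatter}
\title{Over-estimation of Context Trees: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A context tree estimator over-estimates when it reports a dependence on the past that the source does not have. Garivier and Leonardi bounded the probability of this error for Rissanen's algorithm Context and for penalized maximum likelihood, at every sample size and with no mixing or finite-memory assumption. Their proof rests on self-normalized martingale inequalities. We derive their theorem from one change of measure on a finite set and a count of the possible empirical transition matrices, in the manner of Weinberger, Rissanen and Feder. The proof uses no auxiliary deviation inequality, and it multiplies the exponent of the bound by the square of the alphabet size.
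\end{abstract}

\begin{keyword}
context trees \sep algorithm Context \sep penalized maximum likelihood \sep change of measure \sep method of types
\end{keyword}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%

In the context tree models of Rissanen \cite{rissanen}, the number of past symbols needed to predict the next one varies with the past. The relevant pieces of past, called contexts, form a tree $T_0$. There are two standard ways to estimate it from a sample of size $n$. The algorithm Context \cite{rissanen} prunes a large tree by likelihood ratio tests with a threshold $\delta$. Penalized maximum likelihood (PML), studied by Csisz\'ar and Talata \cite{CT}, charges a price $\delta$ for each leaf.

The first guarantees for these procedures were asymptotic \cite{rissanen,WRF,BW,CT}. Finite-sample bounds came later, under loss-of-memory conditions \cite{galves,leonardi}. Garivier and Leonardi \cite[Theorem~2.14]{GL} then showed that over-estimation can be controlled without any such condition: on an alphabet $A$, either estimator is a subtree of $T_0$ except on an event of probability at most
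\begin{equation}\label{eq:GL}
e\left(\delta\log n+|A|^2\right)n^2\exp\left(-\frac{\delta}{|A|^2}\right).
\end{equation}

Their proof splits the test statistic at a node into $|A|^2$ binary divergences. Each of these is controlled by a family of exponential martingales, tuned through a Legendre transform on geometric slices of the possible numbers of visits. The argument is then repeated conditionally on the node being visited. A shorter account of the slicing step is given in \cite{garivier}, and Gallo and Leonardi \cite{gallo} adapt the martingale to another estimator. Sums of empirical divergences can also be bounded by mixture martingales, as in \cite[Appendix~E.2]{AGP}, which requires estimating the mixture.

In this article we prove \eqref{eq:GL} without these tools. The starting point is that a probability is at most its own $|A|^2$-th root. A bound of order $e^{-\delta}$ therefore implies \eqref{eq:GL} even if it carries an extra factor $(n+1)^{|A|^2}$, and this factor pays for a union bound over all the tables of counts at a node. Once the table is fixed, the statistic is at most a log-likelihood ratio between two fixed laws, and it only remains to sum over the samples.

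The ingredients have precedents. Substituting empirical transition probabilities at one node and counting their possible values is an instance of the method of types \cite{types}. Weinberger, Rissanen and Feder \cite{WRF} and B\"uhlmann and Wyner \cite{BW} used this device to prove the consistency of variants of Context for finite trees; see also \cite{FLN} for Markov order estimation. Weighting each node by the probability that it is visited is done in \cite{BW} and, by conditioning, in \cite{GL}. Our treatment of PML is the comparison argument of \cite[Proposition~2.13]{GL}, applied to the maximizer itself instead of the recursion that computes it. What we add is the observation that the counting argument, applied to all the children of a node at once, needs no assumption beyond stationarity and gives more than \eqref{eq:GL}.

Section~\ref{sec:notations} contains the definitions and statements, Section~\ref{sec:proofs} the complete proof, and Section~\ref{sec:discussion} some comments. Appendix~A, which is not needed for the theorem, recovers two variants mentioned in a remark of \cite{GL}.

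%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notations and results}\label{sec:notations}
%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $A$ be a finite alphabet with $|A|\geq 2$ (with one symbol, both estimators are always correct). For finite or left-infinite sequences, $s\preceq w$ means that $s$ is a suffix of $w$, and $s\prec w$ that moreover $s\neq w$. The \emph{children} of a finite word $w$ are the words $bw$, $b\in A$. A \emph{tree} is a set of pairwise incomparable sequences, its \emph{leaves}; their proper suffixes are its \emph{internal nodes}. We write $T\preceq T'$ when each leaf of $T$ is a suffix of a leaf of $T'$.

Let $(X_t)_{t\in\Z}$ be a stationary process with values in $A$. Put $p(w)=\P(X_1^{|w|}=w)$ and $p(a|w)=p(wa)/p(w)$, with $p(a|w)=1/|A|$ if $p(w)=0$. A \emph{finite context} is a word $s$, minimal for $\preceq$, such that $p(s)>0$ and
\begin{equation}\label{eq:context}
p(\cdot|v)=p(\cdot|s)\quad\text{for every finite word $v\succeq s$ with $p(v)>0$.}
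\end{equation}
A left-infinite sequence is an \emph{infinite context} if all its finite suffixes have positive probability and none is a context (see \cite[Definition~2.1]{gallo}). The tree of all contexts is denoted by $T_0$.

Fix positive integers $n$ and $d$, and a real number $\delta>0$, which may depend on $n$. The sample is $X_{1-d}^n$. For $|w|\leq d$ and $a\in A$, let $N_n(w,a)$ be the number of times $t\in\{1,\dots,n\}$ at which $w\preceq X_{1-d}^{t-1}$ and $X_t=a$. Set
\[
N_n(w)=\sum_{a\in A}N_n(w,a),\qquad \V_n=\{w\colon |w|\leq d,\ N_n(w)\geq 1\}.
\]
Let $\ph(a|w)$ be $N_n(w,a)/N_n(w)$ for $w\in\V_n$, and $1/|A|$ otherwise. With $0^0=1$, the maximum likelihood at the node $w$ is
\begin{equation}\label{eq:ML}
\ML{w}=\prod_{a\in A}\ph(a|w)^{N_n(w,a)}=\max_{\pi}\prod_{a\in A}\pi(a)^{N_n(w,a)},
\end{equation}
where $\pi$ ranges over the probability distributions on $A$.

\subsection{The algorithm Context}

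Let $D$ denote the Kullback--Leibler divergence. Rissanen's statistic at a word $w$ of length less than $d$ is
\begin{equation}\label{eq:Delta}
\Delta_n(w)=\sum_{b\colon bw\in\V_n}N_n(bw)\,D\bigl(\ph(\cdot|bw);\ph(\cdot|w)\bigr)
=\log\frac{\prod_{b\in A}\ML{bw}}{\ML{w}};
\end{equation}
the two expressions agree because $N_n(w,a)=\sum_b N_n(bw,a)$. It vanishes unless $w$ has at least two children in $\V_n$. Call $w$ \emph{significant} if $|w|<d$ and $\Delta_n(w)\geq\delta$. The algorithm splits a node exactly when it is a suffix of a significant word. Thus its output $\hat T_C$ consists of the words of $\V_n$ that are not split but whose proper suffixes all are. This is the recursion (2.7)--(2.8) of \cite{GL} in closed form.

\subsection{The penalized maximum likelihood criterion}

A tree $T\subset\V_n$ is \emph{acceptable} if each of the pasts $X_{1-d}^{t-1}$, $1\leq t\leq n$, has a suffix in $T$. The estimator $\hat T_{PML}$ maximizes
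\begin{equation}\label{eq:PML}
\sum_{w\in T}\bigl(\log\ML{w}-\delta\bigr)
\end{equation}
over acceptable trees. In case of a tie we take a maximizer that is minimal for $\preceq$. So does the recursion (2.10)--(2.12) of \cite{GL}, which splits a node only for a strict gain.

\subsection{Results}

From now on $\hat T$ stands for either $\hat T_C$ or $\hat T_{PML}$. The first statement is deterministic.

\begin{prop}\label{prop:witness}
If the sample has positive probability and $\hat T\npreceq T_0$, then some significant word has a suffix in $T_0$.
\end{prop}

\begin{theorem}\label{th:main}
For all $n,d\geq 1$ and $\delta>0$,
\begin{equation}\label{eq:main}
\P\bigl(\hat T\npreceq T_0\bigr)\;\leq\; nd\,(n+1)^{|A|^2}e^{-\delta}.
\end{equation}
Consequently, if $d\leq n$,
\begin{equation}\label{eq:root}
\P\bigl(\hat T\npreceq T_0\bigr)\;\leq\; 2n^{3/2}\exp\left(-\frac{\delta}{|A|^2}\right).
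\end{equation}
\end{theorem}

The condition $d\leq n$ is the standing assumption of \cite{GL}, and the right-hand side of \eqref{eq:root} is smaller than \eqref{eq:GL} for all $n$ and $\delta$. Hence Theorem~\ref{th:main} contains \cite[Theorem~2.14]{GL}.

\begin{rem}\label{rem:variants}
Remark~2.16 of \cite{GL} adds that the depth $d$ may be unlimited, and that $n^2$ may be replaced by $2k$ in \eqref{eq:GL} when candidate trees have at most $k$ nodes. Both variants are proved in Appendix~A.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Proposition~\ref{prop:witness}}

Let $u$ be a leaf of $\hat T$ that is not a suffix of any context. Since $p(u)>0$ and $p(v)=\sum_b p(bv)$ for all $v$, we can extend $u$ to a left-infinite sequence whose finite suffixes all have positive probability. This sequence has a suffix $s\in T_0$, possibly itself. As $u\npreceq s$, we have $s\prec u$, so $s$ is an internal node of $\hat T$. For $\hat T_C$, this means that $s$ is a suffix of a significant word.

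For $\hat T_{PML}$, let $w\succeq s$ be an internal node of maximal length. Its $m\geq1$ children in $\V_n$ are then leaves. Replacing them by $w$ gives a strictly smaller acceptable tree, and therefore strictly decreases \eqref{eq:PML}. By \eqref{eq:Delta}, this says that $\Delta_n(w)>(m-1)\delta$. In particular $\Delta_n(w)>0$, so $m\geq2$ and $w$ is significant. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:main}

Fix a word $w$ with $|w|<d$ that has a suffix $s\in T_0$. A sample $x=x_{1-d}^n$ has probability
\begin{equation}\label{eq:chain}
p(x)=p(x_{1-d}^0)\prod_{t=1}^n p(x_t|x_{1-d}^{t-1}).
\end{equation}
Given a transition matrix $q$ on $A$, define $Q_q(x)$ by replacing the factor of index $t$ with $q(x_t|b)$ whenever $x_{1-d}^{t-1}$ ends with a child $bw$ of $w$. Each factor is still a probability distribution in $x_t$, so $Q_q$ is a probability distribution on samples. It coincides with $p$ on the samples for which $w\notin\V_n$. Taking complements,
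\begin{equation}\label{eq:mass}
Q_q(w\in\V_n)=\P(w\in\V_n).
\end{equation}

Now let $x$ be a sample of positive probability for which $w$ is significant; in particular $w\in\V_n$. Let $R$ be the product of the factors of \eqref{eq:chain} that are not replaced, and let $\hat q(a|b)=\ph(a|bw)$. Using \eqref{eq:context}, \eqref{eq:ML} and \eqref{eq:Delta} in turn,
\begin{equation}\label{eq:key}
p(x)=R\prod_{a\in A}p(a|s)^{N_n(w,a)}\leq R\,\ML{w}\leq e^{-\delta}R\prod_{b\in A}\ML{bw}=e^{-\delta}Q_{\hat q}(x).
\end{equation}
The matrix $\hat q$ is determined by the $|A|^2$ counts $N_n(bw,a)\in\{0,\dots,n\}$. It thus belongs to a set $\M$ of at most $(n+1)^{|A|^2}$ matrices that does not depend on $x$, and $p(x)\leq e^{-\delta}\sum_{q\in\M}Q_q(x)$. Summing over these samples $x$ and using \eqref{eq:mass}, we get
\begin{equation}\label{eq:node}
\P\bigl(\Delta_n(w)\geq\delta\bigr)\leq|\M|\,e^{-\delta}\,\P(w\in\V_n).
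\end{equation}

The set $\V_n$ contains at most $n$ words of each length, so $\sum_{|w|<d}\P(w\in\V_n)\leq nd$. By Proposition~\ref{prop:witness}, summing \eqref{eq:node} over $w$ proves \eqref{eq:main}. Finally, if $d\leq n$, then since $|A|^2\geq4$,
\[
\P\bigl(\hat T\npreceq T_0\bigr)\leq\P\bigl(\hat T\npreceq T_0\bigr)^{1/|A|^2}\leq\sqrt n\,(n+1)\,e^{-\delta/|A|^2},
\]
which gives \eqref{eq:root}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%

The difficulty addressed by the martingale inequalities of \cite{GL} is that the number of visits to a node is random and depends on the symbols observed there. In Section~\ref{sec:main} this number needs no separate treatment, since it is part of the table of counts. The exponentially many candidate nodes are dealt with by \eqref{eq:mass}: changing what happens after a visit to $w$ does not change the probability that there is a visit.

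Because $\Delta_n(w)$ is never split into pieces, the exponent in \eqref{eq:main} is $\delta$ instead of $\delta/|A|^2$. No bound valid for all $n$ and $\delta$, with a prefactor polynomial in $n$, can have exponent $c\delta$ with $c>1$. Indeed, take fair coin tosses, $n$ even and $\delta=n\log2$. With probability $2^{-n}=e^{-\delta}$ the sequence $X_0^n$ alternates; the empty word is then significant, and Context over-estimates.

The under-estimation bound of \cite{GL} is a separate result, stated under mixing hypotheses, and we have not considered it. Nor does our argument give the scalar inequality \cite[Proposition~A.1]{GL}, whose logarithmic prefactor matters in bandit problems \cite{garivier}. It shows that the over-estimation theorem does not depend on that inequality.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix A: Two variants}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
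%%%%%%%%%%%%%%%%%%%%%%%%%%

We prove here the two assertions of Remark~\ref{rem:variants}. Each comes from economizing on one of the two union bounds of Section~\ref{sec:main}: first the one over words, then the one over matrices. Write $r=|A|^2$.

\begin{prop}
For every $d\in\{1,2,\dots\}\cup\{\infty\}$ we have $\P(\hat T\npreceq T_0)\leq n^3(n+1)^re^{-\delta}$, and hence $\P(\hat T\npreceq T_0)\leq2n^{7/4}e^{-\delta/r}$.
\end{prop}

\begin{proof}
Let $d$ be finite and condition on $X_{1-d}^0=y$, where $p(y)>0$. This changes only the first factor of \eqref{eq:chain}, so \eqref{eq:node} holds for the conditional law. A significant word of length $\ell$ has two children in $\V_n$, so there are times $1\leq t'<t\leq n$ with
\[
X_{t-\ell}^{t-1}=X_{t'-\ell}^{t'-1}\quad\text{and}\quad X_{t-\ell-1}\neq X_{t'-\ell-1}.
\]
If $\ell\geq n$, then $t-\ell-1$ is the largest $i\leq0$ such that $y_i\neq y_{i-(t-t')}$, and $\ell$ is determined by $y$, $t$ and $t'$. Given $y$, it is therefore enough to sum \eqref{eq:node} over the words of at most $n+\binom n2\leq n^2$ fixed lengths. This replaces $nd$ by $n^3$, and we average over $y$.

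The event just bounded is that some significant word has a suffix in $T_0$. It increases with $d$, so the bound passes to $d=\infty$, where Proposition~\ref{prop:witness} holds with the same proof. Taking the $r$-th root gives the second inequality.
\end{proof}

\begin{prop}
Let $k\geq2$ be a deterministic bound on the number of words of length less than $d$ in $\V_n$, for instance $|A|^d$ or the largest possible number of nodes of an acceptable tree. Then
\[
\P\bigl(\hat T\npreceq T_0\bigr)\leq2e\,(\delta\log n+r)\,k\,e^{-\delta/r}.
\]
\end{prop}

\begin{proof}
For $n=1$ no word is significant, so let $n\geq2$. We replace $\M$ by a smaller set, built from the grid
\[
H=\{0\}\cup\bigl\{\pm e^{-j/\delta}\colon 1\leq j\leq\lceil\delta\log(2n)\rceil\bigr\},\qquad |H|\leq4\delta\log n+3.
\]
Take $w$, $s$ and $x$ as in \eqref{eq:key}. Put $p_a=p(a|s)$, and let $a$ range over the symbols with $p_a>0$; no other symbol has $N_n(w,a)>0$. Let $z_{ab}=\hat q(a|b)-p_a$, and round $z_{ab}$ towards zero to a point $h_{ab}\in H$. Since $p_a+h_{ab}$ lies between $p_a$ and $\hat q(a|b)$, the formula
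\[
q(a|b)=\frac{p_a+h_{ab}}{1+\sum_{a'}h_{a'b}}
\]
defines a transition matrix, with zero entries for the discarded symbols. It belongs to a set of at most $|H|^r$ matrices that does not depend on $x$.

Let $g_{ab}(h)=N_n(bw,a)\log(1+h/p_a)-N_n(bw)h$, with $0\log0=0$. From $\log(1+u)\leq u$, from $N_n(bw)\sum_az_{ab}=0$ and from \eqref{eq:key},
\[
\log\frac{Q_q(x)}{p(x)}\geq\sum_{a,b}g_{ab}(h_{ab})
\quad\text{and}\quad
\sum_{a,b}g_{ab}(z_{ab})=\log\frac{Q_{\hat q}(x)}{p(x)}\geq\delta.
\]
We compare the two sums term by term, dropping the indices. The function $g$ is concave, vanishes at $0$, and attains its maximum over $[-p_a,\infty)$ at $z$. So $g(\theta z)\geq\theta g(z)\geq0$ for $0\leq\theta\leq1$.
\begin{itemize}
\item If $|z|\geq1/(2n)$, then $h=\theta z$ with $e^{-1/\delta}\leq\theta\leq1$.
\item If $|z|<1/(2n)$, then $g(z)\leq n|z|\leq1/2$. This is clear when $N_n(bw,a)=0$. Otherwise $\hat q(a|b)\geq1/n$, so $p_a\geq|z|$ and $g(z)\leq N_n(bw)z^2/p_a\leq n|z|$.
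\end{itemize}
In both cases $g(h)\geq e^{-1/\delta}g(z)-1/2$. As $\delta e^{-1/\delta}\geq\delta-1$, we obtain $p(x)\leq e^{1+r/2-\delta}Q_q(x)$. Using this in place of \eqref{eq:key} yields
\[
\P\bigl(\hat T\npreceq T_0\bigr)\leq k\,|H|^r\,e^{1+r/2-\delta}.
\]
The $r$-th root of the right-hand side is at most $4e^{3/4}k^{1/4}(\delta\log n+1)e^{-\delta/r}$, and $4e^{3/4}k^{1/4}\leq2ek$ for $k\geq2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGP}
A.~Al~Marjani, A.~Garivier, and A.~Proutiere.
\newblock Navigating to the best policy in {M}arkov decision processes.
\newblock arXiv:2106.02847, 2021.

\bibitem{BW}
P.~B\"uhlmann and A.~J. Wyner.
\newblock Variable length {M}arkov chains.
\newblock {\em Ann. Statist.}, 27(2):480--513, 1999.

\bibitem{types}
I.~Csisz\'ar.
\newblock The method of types.
\newblock {\em IEEE Trans. Inform. Theory}, 44(6):2505--2523, 1998.

\bibitem{CT}
I.~Csisz\'ar and Z.~Talata.
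\newblock Context tree estimation for not necessarily finite memory processes, via {BIC} and {MDL}.
\newblock {\em IEEE Trans. Inform. Theory}, 52(3):1007--1016, 2006.

\bibitem{FLN}
L.~Finesso, C.-C. Liu, and P.~Narayan.
\newblock The optimal error exponent for {M}arkov order estimation.
\newblock {\em IEEE Trans. Inform. Theory}, 42(5):1488--1497, 1996.

\bibitem{gallo}
S.~Gallo and F.~Leonardi.
\newblock Nonparametric statistical inference for the context tree of a stationary ergodic process.
\newblock {\em Electron. J. Stat.}, 9(2):2076--2098, 2015. arXiv:1411.7650.

\bibitem{galves}
A.~Galves and F.~Leonardi.
\newblock Exponential inequalities for empirical unbounded context trees.
\newblock In {\em Progress in Probability}, volume~60, pages 257--270. Birkh\"auser, 2008.

\bibitem{garivier}
A.~Garivier.
\newblock Informational confidence bounds for self-normalized averages and applications.
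\newblock arXiv:1309.3376, 2013.

\bibitem{GL}
A.~Garivier and F.~Leonardi.
\newblock Context tree selection: a unifying view.
\newblock {\em Stochastic Process. Appl.}, 121(11):2488--2506, 2011.
\newblock Statement and equation numbers refer to arXiv:1011.2424.

\bibitem{leonardi}
F.~Leonardi.
\newblock Some upper bounds for the rate of convergence of penalized likelihood context tree estimators.
\newblock {\em Braz. J. Probab. Stat.}, 24(2):321--336, 2010.

\bibitem{rissanen}
J.~Rissanen.
\newblock A universal data compression system.
\newblock {\em IEEE Trans. Inform. Theory}, 29(5):656--664, 1983.

\bibitem{WRF}
M.~J. Weinberger, J.~Rissanen, and M.~Feder.
\newblock A universal finite memory source.
\newblock {\em IEEE Trans. Inform. Theory}, 41(3):643--652, 1995.

\end{thebibliography}

\end{document}
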